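\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\XX{\mathcal X}
\newcommand\YY{\mathcal Y}
\newcommand\WW{\mathcal W}
\newcommand\VV{\mathcal V}
\newcommand\OO{\mathcal O}
\newcommand\QQ{\mathcal Q}
\newcommand\LL{\mathcal L}
\newcommand\opA{\mathtt A}
\newcommand\opB{\mathtt B}
\newcommand\opG{\mathtt G}
\newcommand\opK{\mathtt K}
\newcommand\opR{\mathtt R}
\newcommand\Xad{X_{\mathrm{ad}}}
\newcommand\dd{\,\mathrm d}
\newcommand\dual[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{example}[1]{\par\medskip\noindent\textbf{Example: #1.}\ }{\par\medskip}
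\renewcommand\labelenumi{(\alph{enumi})}
\allowdisplaybreaks

\title{Generic bilevel optimal control:\\ smoothness and strong stationarity without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimality conditions for bilevel optimal control problems with lower level control constraints are usually derived for a convex, Tikhonov-regularized lower level. They are weaker than strong stationarity because the solution map has kinks. We show that these kinks are exceptional. For almost every linear control cost, the lower level optimality system is a $C^\infty$ Fredholm equation, simultaneously for all values of the upper level variable. This holds for box-constrained, bang-bang, sparse, and integer-valued controls alike. For linear state equations and convex state costs, the optimal state is then a $C^\infty$ function of the parameter, and all local minimizers of the bilevel problem are strongly stationary. For nonlinear state equations and $n$ parameters, we perturb the two objectives as well. Then almost every problem has finitely many local minimizers. Each of them is a nondegenerate solution of a smooth program in $\R^n$ and satisfies the strong stationarity system with at most $n$ additional terms, one for each competing lower level solution. In the regularized case, the Clarke-type version of this system holds at all global minimizers for an open and dense set of data.
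\end{abstract}

\section{How nonsmooth is bilevel optimal control?}\label{sec:intro}

In inverse optimal control, a leader selects parameters in the cost functional of an optimal control problem, and the follower's optimal response is compared with observations. If the follower has control constraints, this response is in general not differentiable. If the state equation is nonlinear, it need not even be unique, see \cite{ChristofHafemeyer,Pighin}. Both effects obstruct the derivation of optimality conditions.

The first effect has received much attention. Mehlitz and Wachsmuth \cite{MW} consider a linear state equation, a convex state cost, box constraints, and a Tikhonov term. They prove that local minimizers are C-stationary, in line with \cite{DHMW,HW19}. Strong stationarity can fail \cite{HW19}, and M-stationarity has been obtained for a subclass \cite{HW22}. Recent contributions in the convex setting include \cite{MMR,YuWang}. For a sparse lower level problem, multiplier rules are derived in \cite{CDJ} under an observability condition or under the hypothesis that a contact set is null. A lower level problem without Tikhonov term appears in \cite[Section~3.1]{MW}, where existence of solutions is shown but no optimality conditions are given.

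Less is known about the second effect. The available conditions rest on partial calmness \cite{Ye95,Ye97}, which is already doubtful in the convex setting \cite[Section~4.2]{MW}, or on additional hypotheses at the unknown solution, such as second-order conditions \cite{HKB}. In finite dimensions, Mirrlees \cite{Mirrlees} observed that competing global solutions of the follower contribute their own multipliers, see also \cite{YeZhu}. The generic situation for a scalar upper level variable is analyzed in \cite{JS,KYYZ}, and regularity assumptions for constrained lower levels are examined in \cite{JHHZ}. Genericity arguments of this kind use Sard's theorem and need many derivatives. A finite-dimensional problem can be split into finitely many smooth pieces according to the active set. Pointwise control constraints admit no such splitting.

We show that no splitting is needed. For almost every coefficient $c\in L^2(\Omega)$ of a linear control cost, the pointwise minimization in Pontryagin's principle defines a $C^\infty$ map from the adjoint state to the state (Theorem~\ref{thm:smoothing}). This is true even if the pointwise minimizer jumps. There is no finite-dimensional counterpart: the projection of $x+c$ onto $[0,1]$ has kinks in $x$ for every $c\in\R$. We draw three conclusions.
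\begin{enumerate}
\item For a linear state equation and a convex state cost, the optimal state and the optimal value are $C^\infty$ functions of the parameter, and every local minimizer of the bilevel problem is strongly stationary (Theorem~\ref{thm:convex}). The parameter space may be infinite-dimensional, and no Tikhonov term is needed.
\item Without any convexity, almost every problem with $n$ parameters has finitely many local minimizers. All are nondegenerate and strongly stationary up to at most $n$ terms of Mirrlees' type (Theorem~\ref{thm:main}). No constraint qualification, second-order condition, or structure of the switching set is assumed.
\item With box constraints and a Tikhonov term, the C-stationarity system of \cite{MW}, extended by these terms, holds at all global minimizers for an open and dense set of data (Theorem~\ref{thm:open}).
\end{enumerate}

The mechanism behind Theorem~\ref{thm:smoothing} is that irregular functions have regular occupation densities \cite{GemanHorowitz}. In the theory of differential equations it is known as regularization by noise \cite{CatellierGubinelli,HarangPerkowski}, and Galeati and Gubinelli \cite{GG1,GG2} proved that almost every continuous path is infinitely regularizing. We borrow this idea. We need a version for spatial domains, measurable integrands, and perturbations from a whole Banach space, and we give an elementary proof of it. Once smoothness is available, we count equations and unknowns as in generic semi-infinite programming \cite{GJS}.

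\section{Notation and preliminaries}\label{sec:prelim}

For Banach spaces $\XX$ and $\YY$, we write $\XX^\star$ for the dual, $\dual{\cdot}{\cdot}$ for dual pairings and for the inner product of $L^2(\Omega)$, and $\mathbb L[\XX,\YY]$ for the bounded linear operators. The inverse of an adjoint operator is marked by $-\star$. The normal cone to a convex set $C$ is $\mathcal N_C$, and $\chi_E$ is the characteristic function of a set $E$. \emph{Smooth} means infinitely often Fr\'echet differentiable. A map on an arbitrary subset is smooth if it is locally the restriction of a smooth map. Measures are finite signed Borel measures. For normal integrands and their conjugates, we refer to \cite{Rockafellar}.

A Borel subset $E$ of a separable Banach space $\QQ$ is \emph{Haar null} if there is a random element $\eta$ of $\QQ$ with $\mathbb P(q+\eta\in E)=0$ for all $q\in\QQ$. A property holds for \emph{almost every} $q$ if it holds outside a Haar null set. Countable unions of Haar null sets are Haar null, their complements are dense, and in $\R^n$ they are the Borel sets of Lebesgue measure zero \cite{Christensen,HSY}.

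\begin{lemma}\label{lem:sard}
Let $\QQ$ be a separable Banach space, let $U\subset\R^j\times\QQ$ be open, and let $\Theta\colon U\to\R^l$ be smooth with $\Theta'_q$ surjective at each zero. Then, for almost every $q$, the derivative $\Theta'_\xi(\xi,q)$ is surjective at each zero $\xi$ of $\Theta(\cdot,q)$. In particular, there is no such zero if $j<l$.
\end{lemma}
\begin{proof}
Cover the zeros by countably many open sets $U'\subset U$ on each of which $\Theta'_q$ maps a fixed finite-dimensional subspace $\QQ'$ onto $\R^l$. The zeros in $U'$ where $\Theta'_\xi$ is not surjective form an $F_\sigma$ set. Since $\R^j$ is $\sigma$-compact, its projection $E$ to $\QQ$ is $F_\sigma$, too. By the finite-dimensional transversality theorem \cite[Section~2.3]{GP}, $E$ meets each translate of $\QQ'$ in a Lebesgue null set. A Gaussian element of $\QQ'$ shows that $E$ is Haar null.
\end{proof}

\section{Generic smoothness of superposition operators}\label{sec:smoothing}

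The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:spaces}
The set $\Omega\subset\R^d$ is open and bounded. The separable Banach space $\VV$ contains the constants and is compactly and densely embedded in $C(\overline\Omega)$. Moreover, $\WW$ is a Banach space and $\opB\in\mathbb L[L^2(\Omega),\WW]$ is compact.
\end{assumption}

We observe controls through the compact operator
\[
 \opK\colon L^2(\Omega)\to\WW\times\VV^\star,\qquad \opK u:=(\opB u,\dual{u}{\cdot}).
\]

\begin{definition}\label{def:smoothing}
A \emph{monotone integrand} is a bounded function $\vartheta\colon\Omega\times\R\to\R$ which is measurable in the first argument and nondecreasing and right-continuous in the second. A function $c\in L^2(\Omega)$ is \emph{smoothing} for $\vartheta$ if
\[
 \Phi_c\colon\VV\to\WW\times\VV^\star,\qquad \Phi_c(v):=\opK\vartheta(\cdot,c+v),
\]
is smooth, each of its derivatives is bounded on bounded sets, and $\Phi_c'(v)$ is compact for all $v\in\VV$.
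\end{definition}

\begin{theorem}\label{thm:smoothing}
For each $\delta>0$, there is a random element $\eta$ of $L^2(\Omega)$ with $|\eta|\le\delta$ such that, for every monotone integrand $\vartheta$ and every $c\in L^2(\Omega)$, the function $c+\eta$ is almost surely smoothing for $\vartheta$. In particular, almost every $c\in L^2(\Omega)$ is smoothing for $\vartheta$.
\end{theorem}
\begin{proof}
\emph{Step 1: Construction of $\eta$.}
For $m\ge1$, set $\varepsilon_m:=2^{-m^2}$ and $\gamma_m:=2^{-m}\varepsilon_m^2$. Let $V_m\subset\VV$ be a finite $\gamma_m$-net of $\{\|v\|_\VV\le m\}$ in the supremum norm. The image of the unit ball under $\opK^\star$ is relatively compact in $L^2(\Omega)$. Let $Z_m$ consist of a finite $\varepsilon_m$-net of this image and the function $1$. Choose $h_m>0$ with
\begin{equation}\label{eq:mesh}
 2\,(\#V_m)\,h_m\,\varepsilon_m^{-4}\sum\nolimits_{\zeta\in Z_m}\|\zeta\|_{L^2}^2\le2^{-m},
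\end{equation}
and let $\mathcal P_m$ be a finite partition of $\Omega$ into measurable sets of measure at most $h_m$. Let $t_{m,E}$, where $m\ge1$ and $E\in\mathcal P_m$, be independent random variables with a common smooth density $\varrho$ supported in $[-1,1]$. We set
\[
 \eta_m:=\delta2^{-m}\sum\nolimits_{E\in\mathcal P_m}t_{m,E}\chi_E,\qquad \eta:=\sum\nolimits_{m\ge1}\eta_m.
\]

\emph{Step 2: Approximation by smooth maps.}
Since $(\omega,s)\mapsto\vartheta(\omega,c(\omega)+s)$ is a monotone integrand, we may assume $c=0$. We may also assume $0\le\vartheta\le1$. Define
\[
 \vartheta_m(\omega,s):=\int\vartheta(\omega,s+\delta2^{-m}t)\varrho(t)\dd t,\qquad
 N(v):=\vartheta(\cdot,\eta+v),\qquad N_m(v):=\vartheta_m(\cdot,\eta-\eta_m+v).
\]
Below, constants do not depend on $m$. We have $|\partial_s^j\vartheta_m|\le C_j2^{mj}$. Hence $N_m\colon\VV\to L^\infty(\Omega)$ is smooth, and
\begin{equation}\label{eq:derivative_bound}
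 \|N_m^{(j)}(v)\|\le C_j2^{mj}\qquad\forall v\in\VV.
\end{equation}

Fix $v\in\VV$ and $\zeta\in L^2(\Omega)$, and condition on all $t_{m',E}$ with $m'\ne m$. Then $\dual{N(v)}{\zeta}$ has mean $\dual{N_m(v)}{\zeta}$ and is the sum of the independent variables $\int_EN(v)\zeta\dd\omega$, $E\in\mathcal P_m$. Its variance is at most $\sum_E(\int_E|\zeta|\dd\omega)^2\le h_m\|\zeta\|_{L^2}^2$. By Chebyshev's inequality, \eqref{eq:mesh}, and the Borel--Cantelli lemma, almost surely we have
\begin{equation}\label{eq:net}
 |\dual{(N-N_m)(v'\pm\gamma_m)}{\zeta}|\le\varepsilon_m^2\qquad\forall v'\in V_m,\ \zeta\in Z_m
\end{equation}
for all large $m$. We fix such a realization and such an $m$.

Let $\|v\|_\VV\le m$. Choose $v'\in V_m$ such that $v^\pm:=v'\pm\gamma_m$ satisfy $v^-\le v\le v^+$. Monotonicity gives $0\le N(v)-N(v^-)\le N(v^+)-N(v^-)\le1$. Thus, by \eqref{eq:net},
\[
 \|N(v)-N(v^-)\|_{L^2}^2\le\dual{N(v^+)-N(v^-)}{1}\le2\varepsilon_m^2+C2^m\gamma_m\le C\varepsilon_m^2 .
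\]
Moreover, $\|N_m(v)-N_m(v^-)\|_{L^\infty}\le C2^m\gamma_m$. The choice of $Z_m$, the bound $|N-N_m|\le1$, and \eqref{eq:net} yield $\|\opK(N-N_m)(v^-)\|\le C\varepsilon_m$. Altogether,
\begin{equation}\label{eq:approx}
 \|\opK N(v)-\opK N_m(v)\|\le C2^{-m^2}\qquad\text{whenever }\|v\|_\VV\le m .
\end{equation}

\emph{Step 3: Convergence of the derivatives.}
Set $D_m:=\opK N_{m+1}-\opK N_m$. Let $j\ge1$, $\|v\|_\VV\le m-1$, $\|e\|_\VV\le1$, and $0<\tau\le1/j$. We compare the $j$-th derivative of $t\mapsto D_m(v+te)$ at $0$ with its $j$-th difference quotient of step size $\tau$. By \eqref{eq:derivative_bound} and \eqref{eq:approx},
\[
 \|D_m^{(j)}(v)(e,\dots,e)\|\le C_j\bigl(\tau^{-j}2^{-m^2}+\tau\,2^{m(j+1)}\bigr).
\]
For $\tau:=2^{-m(j+2)}$, the right-hand side is summable in $m$. By polarization, all derivatives of $\opK N_m$ converge uniformly on bounded sets. Therefore $\opK N$ is smooth, and its derivatives are bounded on bounded sets. Its first derivative at $v$ is the norm limit of the compact operators $\opK N_m'(v)$.

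\emph{Step 4: Measurability.}
For the last assertion, we check that the smoothing functions form a Borel set. For fixed $v$, the map $c\mapsto\Phi_c(v)$ is Borel, since $\vartheta$ is the pointwise limit of its averages over $[s,s+1/m]$, which are Lipschitz in $s$. Let $\VV_0\ni1$ be a countable dense rational subspace of $\VV$. The first two requirements of Definition~\ref{def:smoothing} hold if and only if, for all $j,R\in\N$, there is $C\in\N$ such that the iterated differences satisfy
\[
 \|\Delta_{e_1}\cdots\Delta_{e_j}\Phi_c(v)\|\le C\|e_1\|_\VV\cdots\|e_j\|_\VV
\]
for all $v,e_1,\dots,e_j$ of norm at most $R$. It suffices to demand this in $\VV_0$. Indeed, the case $j=1$ and an enclosure $v^-\le v\le v^+$ as in Step~2 then give $\Phi_c(v_m)\to\Phi_c(v)$ whenever $\VV_0\ni v_m\to v$. The third requirement says that the countable set $\{\Phi_c'(v)e\mid e\in\VV_0,\ \|e\|_\VV\le1\}$ is totally bounded for each $v\in\VV_0$. All these conditions are Borel.
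\end{proof}

The derivative of $\Phi_c$ is multiplication by a measure.

\begin{lemma}\label{lem:measure}
Let $c$ be smoothing for $\vartheta$, set $N(v):=\vartheta(\cdot,c+v)$, and fix $v\in\VV$.
\begin{enumerate}
\item For almost all $\omega$, the function $\vartheta(\omega,\cdot)$ is continuous at $c(\omega)+v(\omega)$. The map $N\colon\VV\to L^2(\Omega)$ is continuous.
\item There is a measure $\nu_v\ge0$ on $\overline\Omega$ such that, for all $e\in\VV$,
\[
 t^{-1}\bigl(N(v+te)-N(v)\bigr)\dd\omega\ \overset{\star}{\rightharpoonup}\ e\,\nu_v\qquad\text{as }t\downarrow0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
As $t\downarrow0$, the number $\dual{N(v+t)-N(v-t)}{1}$ tends to zero. It also tends to the integral of the jump of $\vartheta(\omega,\cdot)$ at $c(\omega)+v(\omega)$. Together with dominated convergence, this gives (a).

Denote the quotient in (b) by $m_t^e$. For constants $e_-\le e\le e_+$, we have $m_t^{e_-}\le m_t^e\le m_t^{e_+}$. The outer quotients have constant sign and convergent total mass, so $m_t^e$ is bounded in total variation. It converges when tested with elements of the dense subspace $\VV$. Hence it has a weak-$\star$ limit $m^e$, which is linear in $e$. Set $\nu_v:=m^1\ge0$. On each relatively open set where $e_-\le e\le e_+$, monotonicity gives $e_-\nu_v\le m^e\le e_+\nu_v$. Since $e$ is continuous, $m^e=e\nu_v$ follows.
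\end{proof}

\section{Stationarity conditions in generic inverse optimal control}\label{sec:ioc}

We consider the parametric optimal control problem
\begin{equation}\label{eq:P}\tag{P$(x)$}
\begin{aligned}
 J(x,y)+\int_\Omega\bigl(g(\omega,u(\omega))-c(\omega)u(\omega)\bigr)\dd\omega&\,\to\,\min_{y,u}\\
 \opA(y)-\opB u&\,=\,0
\end{aligned}
\end{equation}
with $c\in L^2(\Omega)$. Control constraints are encoded in $g$. With $\Psi(x)\subset\YY\times L^2(\Omega)$ denoting the set of global solutions, the upper level problem is
\begin{equation}\label{eq:IOC}\tag{IOC}
\begin{aligned}
 F(x,y)+\int_\Omega k(\omega,u(\omega))\dd\omega&\,\to\,\min_{x,y,u}\\
 x&\,\in\,\Xad\\
 (y,u)&\,\in\,\Psi(x).
\end{aligned}
\end{equation}
Local minimizers refer to the norm of $\XX\times\YY\times L^2(\Omega)$.

\begin{assumption}\label{ass:model}
Let $\XX$ and $\YY$ be Banach spaces, and let $\Xad\subset\XX$ be nonempty, closed, and convex.
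\begin{enumerate}
\item The map $\opA\colon\YY\to\WW$ is a smooth diffeomorphism.
\item There is a separable Banach space $\OO\hookrightarrow\YY^\star$ which separates the points of $\YY$ and for which $\opR(y):=\opB^\star\opA'(y)^{-\star}$ defines a smooth map $\opR\colon\YY\to\mathbb L[\OO,\VV]$.
\item The functionals $J,F\colon\XX\times\YY\to\R$ are smooth, and $J'_y$, $F'_y$ are smooth maps into $\OO$.
\item The function $g\colon\Omega\times\R\to\R\cup\{+\infty\}$ is a normal integrand, $\min_tg(\cdot,t)\in L^1(\Omega)$, and there is $M>0$ with $g(\omega,t)=+\infty$ for $|t|>M$.
\item The function $k\colon\Omega\times[-M,M]\to\R$ is bounded, measurable in $\omega$, and Lipschitz in $t$ with a constant $L$.
\end{enumerate}
\end{assumption}

Item (b) expresses that adjoint states are regular. Neither $J(x,\cdot)$ nor $g(\omega,\cdot)$ has to be convex.

\begin{example}{Semilinear state equations}
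Let $\Omega$ be a $C^{1,1}$ domain with $d\le3$. Choose $\YY:=W_0^{1,4}(\Omega)$, $\WW:=W^{-1,4}(\Omega)$, $\opA(y):=-\Delta y+y^3$, and let $\opB$ be the embedding. Then $\opR(y)=(-\Delta+3y^2)^{-1}$, and we can take $\OO:=L^2(\Omega)$ and $\VV:=H^2(\Omega)$. The same spaces work for Poisson's equation. Weighted tracking functionals $J(x,y)=\sum_ix_i\|y-y_{\mathrm d}^i\|_{L^2}^2$ are admissible.

For $\dot y=f_0(y)+f_1u$, $y(0)=0$, on $\Omega=(0,1)$, let $f_0\colon\R^l\to\R^l$ be smooth and globally Lipschitz and let $f_1\in\R^l$. The integrated equation fits with $\YY=\WW=C([0,1];\R^l)$ and $\VV=H^1(0,1)$. Here $\OO=L^2(0,1;\R^l)\times\R^l$ acts by integration and terminal evaluation.
\end{example}

\begin{example}{Control costs}
In the \emph{regularized case}, we have $\sigma>0$, bounds $u_a<u_b$ from $L^\infty(\Omega)$, and $g(\omega,t)=\frac\sigma2t^2$ on $[u_a(\omega),u_b(\omega)]$, with value $+\infty$ elsewhere. Then $c/\sigma$ is a desired control, and $c=0$ gives the control cost of \cite[Section~4]{MW}. The choice $\sigma=0$ gives bang-bang problems. One may add $|t|$ or $\chi_{\{t\ne0\}}$ to promote sparsity, or restrict $t$ to a finite set.
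\end{example}

\subsection{The lower level problem}

The conjugate $g^*(\omega,s)=\max_t\{st-g(\omega,t)\}$ is convex and $M$-Lipschitz in $s$, and $g^*(\cdot,0)\in L^1(\Omega)$. Its right derivative $\theta$ is a monotone integrand. Every maximizer $t$ is a subgradient of $g^*(\omega,\cdot)$ at $s$. So if $\theta(\omega,\cdot)$ is continuous at $s$, then $\theta(\omega,s)$ is the only subgradient and the only maximizer.

From now on, $c$ is called \emph{smoothing} if it is smoothing for the two monotone integrands $\theta$ and $k(\cdot,\theta)+L\theta$. In the regularized case, we add $\chi_{\{s\ge\sigma u_a(\omega)\}}$ and $\chi_{\{s\ge\sigma u_b(\omega)\}}$ to this list. By Theorem~\ref{thm:smoothing}, \emph{almost every $c$ is smoothing}. This property depends only on $g$, $k$, $\opB$, and $\VV$. Until Section~\ref{sec:open}, we fix a smoothing $c$.

For $v\in\VV$, we set
\[
 N(v):=\theta(\cdot,c+v),\qquad Y(v):=\opA^{-1}(\opB N(v)),\qquad T(x,v):=v+\opR(Y(v))J'_y(x,Y(v)).
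\]
The maps $Y\colon\VV\to\YY$ and $T\colon\XX\times\VV\to\VV$ are smooth. Let $\nu_v$ be the measure from Lemma~\ref{lem:measure} for $\theta$. The \emph{switching function} of $(y,u)\in\Psi(x)$ is $v:=-\opR(y)J'_y(x,y)$.

\begin{lemma}\label{lem:lower}
For each $x\in\XX$, the set $\Psi(x)$ is nonempty. The switching function $v$ of any $(y,u)\in\Psi(x)$ satisfies $u=N(v)$, $y=Y(v)$, and $T(x,v)=0$. If $x_m\to x$ and $(y_m,u_m)\in\Psi(x_m)$, then a subsequence converges strongly to an element of $\Psi(x)$, and the switching functions converge in $\VV$ along it.
\end{lemma}
\begin{proof}
Replace $g$ by its biconjugate $g^{**}$. The control cost becomes convex, proper, and lower semicontinuous with bounded domain. Since $\opB$ is compact, this relaxed problem has a solution. Let $(y,u)$ be any of its solutions and $v:=-\opR(y)J'_y(x,y)$. The first-order condition and the pointwise formula for subdifferentials of convex integral functionals \cite{Rockafellar} give $u\in\partial g^*(\cdot,c+v)$ almost everywhere. By Lemma~\ref{lem:measure}(a), we get $u=N(v)$ and
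\[
 g(\cdot,u)=(c+v)u-g^*(\cdot,c+v)=g^{**}(\cdot,u).
\]
As $g^{**}\le g$, the relaxed problem and \eqref{eq:P} have the same value and the same solutions.

For the last claim, pass to a subsequence with $u_m\rightharpoonup u$. Then $y_m$ converges strongly, and the limit solves the relaxed problem by lower semicontinuity. Hence the switching functions $v_m$ converge in $\VV$, and $u_m=N(v_m)$ converges in $L^2(\Omega)$.
\end{proof}

In particular, if $\Xad$ is compact, then \eqref{eq:IOC} has a compact feasible set and a global minimizer. We will identify lower level solutions with their switching functions. Distinct solutions of \eqref{eq:P} have distinct states.

The lower and upper level objective values of the control $N(v)$ are
\begin{align*}
 f(x,v)&:=J(x,Y(v))+\dual{N(v)}{v}-\int_\Omega g^*(\omega,c+v)\dd\omega,\\
 H(x,v)&:=F(x,Y(v))+\int_\Omega k(\omega,N(v))\dd\omega .
\end{align*}
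The last integral in $f$ has the derivative $N(v)\in\VV^\star$. Thus $f$ and $H$ are smooth. Moreover, $f(x,v)\ge\varphi(x)$ for all $v$, where $\varphi(x)$ is the optimal value of \eqref{eq:P}.

We need to apply $\opB$ to measures. For a measure $w$ on $\overline\Omega$, let $\opB w$ be the element of $\WW$, if there is one, with
\begin{equation}\label{eq:Bw}
 \dual{\pi}{\opB w}=\int\opB^\star\pi\dd w\qquad\text{for all }\pi\in\WW^\star\text{ with }\opB^\star\pi\in\VV .
\end{equation}
It is unique, because these $\pi$ separate points by Assumption~\ref{ass:model}(b). Lemma~\ref{lem:measure} shows
\begin{equation}\label{eq:Yprime}
 \opA'(Y(v))Y'(v)e=\opB(e\nu_v)\qquad\forall e\in\VV.
\end{equation}
The measure associated with $k(\cdot,\theta)+L\theta$ lies between $0$ and $2L\nu_v$. We write it as $(\kappa_v+L)\nu_v$ with a Borel function $|\kappa_v|\le L$. Then $\opB(\kappa_v\nu_v)$ exists, being the derivative of $t\mapsto\opB k(\cdot,N(v+t))$ at $0$. From \eqref{eq:Bw} and \eqref{eq:Yprime}, we obtain
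\begin{equation}\label{eq:gradients}
 f'_v(x,v)e=\int T(x,v)\,e\dd\nu_v,\qquad
 H'_v(x,v)e=\int\bigl(\opR(y)F'_y(x,y)+\kappa_v\bigr)e\dd\nu_v,
\end{equation}
where $y=Y(v)$.

\begin{lemma}\label{lem:fredholm}
Let $T(x,v)=0$. Then $T'_v(x,v)$ is a compact perturbation of the identity, and $\VV$ is the direct sum of its kernel and its range. On the kernel, $(e,e')\mapsto\int ee'\dd\nu_v$ is an inner product and $Y'(v)$ is injective.
\end{lemma}
\begin{proof}
We have $T'_v=I+\opG Y'(v)$, where $\opG\in\mathbb L[\YY,\VV]$ is the derivative of $y\mapsto\opR(y)J'_y(x,y)$, and $Y'(v)$ is compact. If $e=0$ holds $\nu_v$-almost everywhere, then $Y'(v)e=0$ by \eqref{eq:Yprime}. If $Y'(v)e=0$, then $T'_ve=e$. This proves both claims about the kernel. Differentiating \eqref{eq:gradients} at a zero of $T$ gives $f''_{vv}(e,e')=\int(T'_ve')e\dd\nu_v$, which is therefore symmetric in $e$ and $e'$. Hence kernel and range are $\nu_v$-orthogonal and intersect trivially. Their sum is $\VV$ because the Fredholm index is zero.
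\end{proof}

We call a zero of $T$ \emph{nondegenerate} if $T'_v$ is invertible there. By the implicit function theorem, it then lies on a locally unique smooth branch $x\mapsto v(x)$ of zeros.

\subsection{Strong stationarity and the convex case}

Let $\LL(x,y,p):=J(x,y)+\dual{p}{\opA(y)}$.

\begin{definition}\label{def:S}
Let $(\bar x,\bar y,\bar u)$ be feasible for \eqref{eq:IOC} with switching function $\bar v$. It is \emph{S-stationary with $r$ competitors} if there are $(y_i,u_i)\in\Psi(\bar x)$ and $\beta_i\ge0$ for $i=1,\dots,r$, multipliers $\bar z\in\XX^\star$, $\bar\mu\in\YY$, $\bar p,\bar\rho\in\WW^\star$ with $\opB^\star\bar\rho\in\VV$, and a measure $\bar w$ such that
\begin{subequations}\label{eq:S}
\begin{align}
 0&=F'_x(\bar x,\bar y)+\bar z+J''_{xy}(\bar x,\bar y)\bar\mu+\sum\nolimits_{i=1}^r\beta_i\bigl(J'_x(\bar x,\bar y)-J'_x(\bar x,y_i)\bigr),\label{eq:S_x}\\
 0&=F'_y(\bar x,\bar y)+\opA'(\bar y)^\star\bar\rho+\LL''_{yy}(\bar x,\bar y,\bar p)\bar\mu,\label{eq:S_y}\\
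 \bar w&=(\opB^\star\bar\rho-\kappa_{\bar v})\,\nu_{\bar v},\label{eq:S_u}\\
 0&=\opA'(\bar y)\bar\mu-\opB\bar w,\label{eq:S_mu}\\
 0&=J'_y(\bar x,\bar y)+\opA'(\bar y)^\star\bar p,\label{eq:S_p}\\
 \bar z&\in\mathcal N_{\Xad}(\bar x).\label{eq:S_z}
\end{align}
\end{subequations}
For $r=0$, the point is called \emph{S-stationary}.
\end{definition}

\begin{remark}\label{rem:cases}
Consider the regularized case with $k(\omega,\cdot)$ continuously differentiable. Then $\theta(\omega,s)$ is the projection of $s/\sigma$ onto $[u_a(\omega),u_b(\omega)]$. By Lemma~\ref{lem:measure}(a), the biactive set $\{c+v\in\{\sigma u_a,\sigma u_b\}\}$ is null for every $v\in\VV$. With $I:=\{u_a<\bar u<u_b\}$, dominated convergence gives $\nu_{\bar v}=\sigma^{-1}\chi_I\dd\omega$ and $\kappa_{\bar v}=k'_t(\cdot,\bar u)$. Thus \eqref{eq:S_u} says that $\bar w\in L^2(\Omega)$ and, for some $\bar\xi\in L^2(\Omega)$,
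\begin{equation}\label{eq:xi}
 0=k'_t(\cdot,\bar u)+\sigma\bar w-\opB^\star\bar\rho+\bar\xi
\end{equation}
with $\bar\xi=0$ on $I$ and $\bar w=0$ outside $I$. For linear $\opA$, $J(x,y)=x\cdot j(y)$, and $r=0$, this is the S-stationarity system of \cite[Section~4.3]{MW}.

For bang-bang or binary controls with constant bounds, $\nu_{\bar v}$ is the weak-$\star$ limit of $\frac{u_b-u_a}{2t}\chi_{\{|c+\bar v|\le t\}}\dd\omega$ as $t\downarrow 0$. It replaces the weighted surface measure known for regular switching sets \cite{ChristofWachsmuth}. If $k$ is continuous on $\overline\Omega\times[-M,M]$, then $\kappa_{\bar v}=(k(\cdot,u_b)-k(\cdot,u_a))/(u_b-u_a)$.
\end{remark}

\begin{lemma}\label{lem:adjoint}
Let $(\bar x,\bar v)$ be a nondegenerate zero of $T$ with branch $v(\cdot)$, and let $\bar y:=Y(\bar v)$. Then \eqref{eq:S_y}--\eqref{eq:S_p} have a unique solution, and at $x=\bar x$ we have
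\[
 \tfrac{\mathrm d}{\mathrm dx}f(x,v(x))=J'_x(\bar x,\bar y),\qquad
 \tfrac{\mathrm d}{\mathrm dx}H(x,v(x))=F'_x(\bar x,\bar y)+J''_{xy}(\bar x,\bar y)\bar\mu .
\]
\end{lemma}
\begin{proof}
We omit the arguments. The first formula follows from \eqref{eq:gradients}. Equation \eqref{eq:S_p} determines $\bar p$, and the operator from the proof of Lemma~\ref{lem:fredholm} is $\opG=\opB^\star(\opA')^{-\star}\LL''_{yy}$. Set $\mu_0:=(\opA')^{-1}\opB(\kappa\nu)$. Equation \eqref{eq:S_y} determines $\bar\rho$ from $\bar\mu$ and gives $\bar e:=\opB^\star\bar\rho=-\opR F'_y-\opG\bar\mu$. Equations \eqref{eq:S_u} and \eqref{eq:S_mu} mean $\bar\mu=Y'\bar e-\mu_0$. So the system is equivalent to the uniquely solvable equation
\begin{equation}\label{eq:ebar}
 T'_v\bar e=\opG\mu_0-\opR F'_y .
\end{equation}
Fix $\delta x\in\XX$ and let $e:=v'(\bar x)\delta x$, so that $e+\opG Y'e=-\opR J''_{yx}\delta x$. By \eqref{eq:Bw}, \eqref{eq:Yprime}, and \eqref{eq:S_mu},
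\[
 \int\opG Y'e\dd\bar w=\LL''_{yy}(Y'e,\bar\mu)=\int(\opG\bar\mu)\,e\dd\nu .
\]
Consequently,
\[
 \dual{J''_{yx}\delta x}{\bar\mu}=\int\opR J''_{yx}\delta x\dd\bar w
 =-\int(\bar e-\kappa+\opG\bar\mu)\,e\dd\nu=\int(\opR F'_y+\kappa)\,e\dd\nu=H'_ve,
\]
which proves the second formula.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\opA$ be linear, and let $J(x,\cdot)$ be convex for all $x\in\Xad$. For every smoothing $c$, and thus for almost every $c\in L^2(\Omega)$, the following holds.
\begin{enumerate}
\item For each $x\in\Xad$, \eqref{eq:P} has exactly one solution. Its state, the optimal value $\varphi(x)$, and the resulting upper level objective value $\widehat H(x)$ are smooth functions of $x\in\Xad$.
\item A feasible point is S-stationary if and only if $\widehat H'(\bar x)(x-\bar x)\ge0$ for all $x\in\Xad$. In particular, every local minimizer of \eqref{eq:IOC} is S-stationary.
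\end{enumerate}
\end{theorem}
\begin{proof}
Let $v$ and $\tilde v$ be zeros of $T(x,\cdot)$ with states $y$ and $\tilde y$. Convexity gives
\[
 \dual{N(v)-N(\tilde v)}{v-\tilde v}=-\dual{J'_y(x,y)-J'_y(x,\tilde y)}{y-\tilde y}\le0 .
\]
The integrand on the left is nonnegative, and it is positive wherever $N(v)\ne N(\tilde v)$. Hence $N(v)=N(\tilde v)$, and then $v=\tilde v$. If $T'_v(x,v)e=0$, then
\[
 0=\int(T'_ve)e\dd\nu_v=\int e^2\dd\nu_v+J''_{yy}(x,y)\bigl(Y'(v)e,Y'(v)e\bigr),
\]
so $e=0$ by Lemma~\ref{lem:fredholm}. Thus the only zero is nondegenerate. Lemmas~\ref{lem:lower} and~\ref{lem:adjoint} now yield both claims.
\end{proof}

For $C^{1,1}$ domains with $d\le3$ and bounded $u_a$, $u_b$, and observed control, this theorem covers the nonregularized problem of \cite[Section~3.1]{MW} with the additional cost $-\dual{c}{u}$. One only has to move the distributed source parameter into the objectives by shifting the state.

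\subsection{Nonconvex lower level problems}\label{sec:nonconvex}

From now on, $\XX=\R^n$ and $\Xad$ is a polytope. Besides $c$, we perturb both objectives. Fix a dense sequence $\{o_i\}_{i\in\N}$ in the unit ball of $\OO$. For $q=(\alpha,a,b)\in\QQ:=\ell^1\times\R^n\times\OO$, we replace $J$ and $F$ by
\begin{equation}\label{eq:perturbation}
 J(x,y)+P_\alpha(y)\quad\text{and}\quad F(x,y)+a\cdot x+\dual{b}{y},\qquad\text{where }P_\alpha(y):=\sum\nolimits_i\alpha_i\exp\dual{o_i}{y}.
\end{equation}
For a tracking functional $F$, the term $\dual{b}{y}$ is a change of the observed state. Assumption~\ref{ass:model} remains valid. The maps $T$, $f$, and $H$ are now smooth functions of $(x,v,q)$, and $\varphi$ depends on $(x,q)$. The only further property of $P_\alpha$ that we use is the following.

\begin{lemma}\label{lem:jets}
For $i=0,\dots,r$, let $\hat y_i$ be a smooth $\YY$-valued map near $\zeta_i\in\R^{s_i}$ with $\hat y_i'(\zeta_i)$ injective. Assume that the points $\hat y_i(\zeta_i)$ are distinct. Then the derivatives of orders $0,\dots,3$ of all functions $P_\alpha\circ\hat y_i$ at $\zeta_i$ can be prescribed simultaneously by choice of $\alpha\in\ell^1$.
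\end{lemma}
\begin{proof}
Let $\Lambda$ be a linear combination of these derivative evaluations with $\Lambda(P_\alpha)=0$ for all $\alpha$. By density, $\Lambda(\exp\dual{o}{\cdot})=0$ for all $o$ in the unit ball of $\OO$. Differentiation with respect to $o$ at $0$ shows that $\Lambda$ annihilates all polynomials in finitely many functionals from $\OO$. Since $\OO$ separates points, there is a linear map $O\colon\YY\to\R^m$ with components in $\OO$ such that the points $O\hat y_i(\zeta_i)$ are distinct and the maps $O\hat y_i'(\zeta_i)$ are injective. Each $O\hat y_i$ has a smooth local left inverse. So any prescribed derivatives are realized by $\pi\circ O\hat y_i$ for some smooth $\pi\colon\R^m\to\R$, and by Hermite interpolation $\pi$ can be chosen as a polynomial. Hence $\Lambda=0$.
\end{proof}

Next, we reduce the lower level problem locally to finitely many variables. This is a Lyapunov--Schmidt reduction in which moments of the control serve as coordinates.

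\begin{lemma}\label{lem:chart}
Let $T(x^0,v^0,q^0)=0$ and $s:=\dim\ker T'_v(x^0,v^0,q^0)$. On each sufficiently small open neighborhood $U$ of $(x^0,0,q^0)$ in $\R^n\times\R^s\times\QQ$, there is a smooth map $\hat v\colon U\to\VV$ which does not depend on $(a,b)$ and has the following properties. Here $\hat y:=Y\circ\hat v$ and $h(x,\zeta,q):=f(x,\hat v(x,\zeta,q),q)$.
\begin{enumerate}
\item The map $(x,\zeta,q)\mapsto(x,\hat v(x,\zeta,q),q)$ is a homeomorphism from $\{\nabla_\zeta h=0\}$ onto the set of zeros of $T$ in an open neighborhood of $(x^0,v^0,q^0)$. At corresponding points, $\dim\ker\nabla^2_\zeta h=\dim\ker T'_v$.
\item On $U$, we have $h\ge\varphi$ and $h'_\alpha\,\delta\alpha=P_{\delta\alpha}(\hat y)$, and $\hat y'_\zeta$ is injective.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_s$ be a basis of the kernel. Consider the equations
\begin{equation}\label{eq:LS}
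 T(x,v,q)=\sum\nolimits_j\lambda_je_j,\qquad\dual{N(v)-N(v^0)}{e_j}=\zeta_j\quad(j=1,\dots,s)
\end{equation}
for $(v,\lambda)\in\VV\times\R^s$. By Lemma~\ref{lem:fredholm}, their linearization at $(v^0,0)$ is invertible. Hence they have a locally unique smooth solution $(\hat v,\hat\lambda)$. A variation $(\delta x,\delta\zeta,\delta q)$ causes a variation $\delta v$ with $\int e_j\,\delta v\dd\nu_{\hat v}=\delta\zeta_j$. So \eqref{eq:gradients} gives $f'_v\,\delta v=\hat\lambda\cdot\delta\zeta$. This proves $\nabla_\zeta h=\hat\lambda$ and the formula for $h'_\alpha$. It also proves the first part of (a), because \eqref{eq:LS} expresses $\zeta$ continuously in terms of $v$.

Linearizing \eqref{eq:LS} shows that $\hat v'_\zeta$ maps $\ker\hat\lambda'_\zeta$ bijectively onto $\ker T'_v$. This gives the second part of (a). At the base point, $\hat v'_\zeta$ therefore maps $\R^s$ bijectively onto $\ker T'_v$, where $Y'(v^0)$ is injective. Hence $\hat y'_\zeta$ is injective there and nearby. Finally, $h\ge\varphi$ follows from $f\ge\varphi$.
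\end{proof}

We can now describe all local minimizers of almost every problem.

\begin{theorem}\label{thm:main}
For every smoothing $c$, and thus for almost every $c\in L^2(\Omega)$, the following holds for almost every $q\in\QQ$. For each $x\in\Xad$, \eqref{eq:P} has at most $n+1$ solutions. Problem \eqref{eq:IOC} has a global minimizer and only finitely many local minimizers. Let $(\bar x,\bar y,\bar u)$ be any local minimizer, let $v_0$ be its switching function, and let $v_1,\dots,v_r$, $r\le n$, be the other solutions of $\mathrm P(\bar x)$.
\begin{enumerate}
\item All of $v_0,\dots,v_r$ are nondegenerate. With their branches $v_i(\cdot)$, problem \eqref{eq:IOC} is equivalent near $(\bar x,\bar y,\bar u)$ to the smooth program
\begin{equation}\label{eq:NLP}
 H(x,v_0(x))\to\min_x,\qquad x\in\Xad,\qquad f(x,v_0(x))\le f(x,v_i(x))\quad(i=1,\dots,r).
\end{equation}
\item At $\bar x$, the gradients of these $r$ constraints are linearly independent along the smallest face of $\Xad$ containing $\bar x$, and \eqref{eq:NLP} satisfies the quadratic growth condition.
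\item The point $(\bar x,\bar y,\bar u)$ is S-stationary with the competitors $v_1,\dots,v_r$. The multipliers are unique, and all $\beta_i$ are positive.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:sard} to countably many systems, none of which depends on the choice of a particular $q$ or minimizer. The claims are proved for $q$ outside the union of the resulting Haar null sets.

\emph{Step 1: Charts.}
Let $X^\circ$ be the relative interior of a face of $\Xad$. We regard it as an open subset of $\R^{n'}$, $n'\le n$. A \emph{configuration} of type $(X^\circ,s_0,\dots,s_r)$ is a tuple $(x,v_0,\dots,v_r,q)$ where $x\in X^\circ$, the $v_i$ are distinct solutions of \eqref{eq:P} for the data $q$, and $s_i=\dim\ker T'_v(x,v_i,q)$. Applying Lemma~\ref{lem:chart} to each $v_i$, we obtain a \emph{chart} $(\hat v_i,\hat y_i,h_i)_{i=0}^r$. We take it so small that the maps $\hat y_i$ have disjoint ranges. Since $\R^n\times\VV^{r+1}\times\QQ$ is separable, the configurations of each type are covered by countably many charts of the same type.

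Let $\xi=(x,\zeta_0,\dots,\zeta_r)$ be the coordinates of a configuration in such a chart. Each $\zeta_i\in\R^{s_i}$ minimizes $h_i(x,\cdot,q)$, with value $\varphi(x,q)$. The Hessian there has an $s_i$-dimensional kernel, so it vanishes. At a minimizer, this forces the third derivative to vanish as well. Thus $\xi$ solves
\begin{equation}\label{eq:E}
 h_0-h_i=0\quad(1\le i\le r),\qquad\nabla_\zeta h_i=0,\quad\nabla_\zeta^2h_i=0,\quad\nabla_\zeta^3h_i=0\quad(0\le i\le r).
\end{equation}
Counting equal mixed derivatives once, these are
\[
 r+\sum_{i=0}^r\Bigl[s_i+\tbinom{s_i+1}{2}+\tbinom{s_i+2}{3}\Bigr]
\]
equations for $n'+\sum_is_i$ unknowns. By Lemmas~\ref{lem:jets} and~\ref{lem:chart}(b), their derivative with respect to $\alpha$ is surjective. By Lemma~\ref{lem:sard}, we may assume that their $\xi$-gradients are linearly independent at each solution. In particular, $r\le n'$, which bounds the number of lower level solutions.

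\emph{Step 2: A multiplier rule which allows for degeneracy.}
We suppress $q$. Let $(\bar x,v_0)$ be the limit of a possibly constant sequence of local minimizers. It is feasible by Lemma~\ref{lem:lower}. Let $v_0,\dots,v_r$ be all solutions of $\mathrm P(\bar x)$. This configuration has coordinates $(\bar x,\bar\zeta_0,\dots,\bar\zeta_r)$ in one of our charts. Fix a small $\varepsilon>0$. By Lemma~\ref{lem:lower}, for $x$ near $\bar x$, each solution of \eqref{eq:P} has the form $\hat v_i(x,\zeta')$ with $|\zeta'-\bar\zeta_i|\le\varepsilon$ for some $i$. Recall that $h_i\ge\varphi$. By Taylor's formula, for $(x,\zeta)$ near $(\bar x,\bar\zeta_0)$, the function $\hat v_0(x,\zeta)$ is therefore a solution of \eqref{eq:P} if and only if
\begin{equation}\label{eq:SIP}
\begin{aligned}
 \nabla_\zeta h_0(x,\zeta)&=0,\\
 -\int_0^1(1-\tau)\,\nabla_\zeta^2h_0(x,\zeta+\tau te)(e,e)\dd\tau&\le0&&\forall t\in[0,2\varepsilon],\ |e|=1,\\
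 h_0(x,\zeta)-h_i(x,\zeta')&\le0&&\forall i\ge1,\ |\zeta'-\bar\zeta_i|\le\varepsilon .
\end{aligned}
\end{equation}
So \eqref{eq:IOC} locally amounts to minimizing $H_0(x,\zeta):=H(x,\hat v_0(x,\zeta))$ subject to $x\in\Xad$ and \eqref{eq:SIP}. This is a smooth semi-infinite program with a compact index set.

Let $G(x,\zeta)$ be the maximum of the left-hand sides of the inequalities; it is omitted if there are none. Its Clarke subdifferential is the convex hull of the gradients for the maximizing indices \cite[Section~2.8]{Clarke}. At a local minimizer, the Fritz John rule \cite[Theorem~6.1.1]{Clarke} provides a unit vector $(\beta_0,\beta_G,\gamma)\in\R_+\times\R_+\times\R^{s_0}$ with $\beta_GG=0$ and
\[
 0\in\beta_0\nabla H_0+\beta_G\,\partial G+\nabla(\gamma\cdot\nabla_\zeta h_0)+\mathcal N_{\Xad}(x)\times\{0\}.
\]
This condition passes to the limit, so it holds at $(\bar x,\bar\zeta_0)$. There, only the indices with $t=0$ or $\zeta'=\bar\zeta_i$ are active, since any other active index would give a further solution of $\mathrm P(\bar x)$. We thus find $\beta_0,\dots,\beta_r\ge0$, $\gamma\in\R^{s_0}$, and a symmetric positive semidefinite $s_0\times s_0$ matrix $Q$, not all zero, with
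\begin{equation}\label{eq:FJ}
 -\nabla_{(x,\zeta_0)}\Lambda\in\mathcal N_{\Xad}(\bar x)\times\{0\},\qquad
 \Lambda:=\beta_0H_0+\gamma\cdot\nabla_\zeta h_0-\operatorname{tr}(Q\nabla^2_\zeta h_0)+\sum_{i=1}^r\beta_i(h_0-h_i).
\end{equation}
For $i\ge1$, we also have $\nabla_{\zeta_i}\Lambda=-\beta_i\nabla_\zeta h_i=0$. Hence $\nabla_\xi\Lambda=0$ when $x$ varies in $X^\circ$. The case $\beta_0=0$ would contradict the linear independence from Step~1, so we normalize $\beta_0=1$.

\emph{Step 3: Exclusion of degeneracy.}
Append to \eqref{eq:E} the $n'+s_0$ equations
\begin{equation}\label{eq:K}
 \nabla_{(x,\zeta_0)}\Lambda=0\quad\text{along }X^\circ\times\R^{s_0},
\end{equation}
and treat $\beta\in\R^r$, $\gamma\in\R^{s_0}$, and the symmetric matrix $Q$ as additional free unknowns. The system \eqref{eq:E} does not depend on $(a,b)$. The derivative of \eqref{eq:K} with respect to $(a,b)$ is
\[
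 (\delta a,\delta b)\mapsto\nabla_{(x,\zeta_0)}\bigl(\delta a\cdot x+\dual{\delta b}{\hat y_0(x,\zeta_0)}\bigr).
\]
It is surjective, because $(\hat y_0)'_\zeta$ is injective and $\OO$ separates points. Thus Lemma~\ref{lem:sard} applies to the combined system. Its number of equations exceeds its number of unknowns by
\[
 \sum_{i=1}^r\tbinom{s_i+1}{2}+\sum_{i=0}^r\tbinom{s_i+2}{3}.
\]
As it has a solution, all $s_i$ vanish. Now \eqref{eq:SIP} reduces to the constraints of \eqref{eq:NLP}, which proves (a). Step~1 gives the linear independence in (b). Moreover, \eqref{eq:E} and \eqref{eq:K} form a square system in $(x,\beta)$ with invertible Jacobian.

We use Lemma~\ref{lem:sard} for two variants of this square system. First, fixing one $\beta_i$ at zero removes an unknown. Second, requiring $\nabla_x\Lambda=0$ along a face of larger dimension, still with $x\in X^\circ$, adds equations. In both cases the $q$-derivative remains surjective, so there is no solution. Hence all $\beta_i$ are positive, and $\bar z:=-\nabla_x\Lambda\in\mathcal N_{\Xad}(\bar x)$ is not orthogonal to any face which strictly contains $\overline{X^\circ}$. By Lemma~\ref{lem:adjoint}, \eqref{eq:FJ} is the system \eqref{eq:S}. Uniqueness of the multipliers follows from that lemma and the linear independence. This proves (c).

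\emph{Step 4: Finiteness and growth.}
Let $x_m\to\bar x$ be the parameters of the local minimizers from Step~2. Along a subsequence, their Fritz John multipliers for \eqref{eq:NLP}, suitably scaled, converge to $(1,\beta,\bar z)$. As $\beta>0$, all $r$ constraints are eventually active at $x_m$. We may assume that all $x_m$ lie in the relative interior of one face. This face contains $\bar x$ and is orthogonal to $\bar z$, so it is $\overline{X^\circ}$. Hence $x_m$ and its multipliers solve the square system, and invertibility of the Jacobian gives $x_m=\bar x$ for large $m$. Thus the local minimizers have no accumulation point. Since the feasible set is compact, there are only finitely many, and one of them is global.

Finally, let $\bar x$ be a local minimizer of \eqref{eq:NLP}. The face exposed by $\bar z$ is $\overline{X^\circ}$, and $\beta>0$. So the critical cone is the subspace of directions along $X^\circ$ which are orthogonal to all $\nabla(h_0-h_i)(\bar x)$. On it, $\nabla_x^2\Lambda$ is positive semidefinite by the second-order necessary condition. It is nonsingular there because the Jacobian is invertible. Hence it is positive definite, which implies quadratic growth.
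\end{proof}

Neither the competitors nor the perturbation \eqref{eq:perturbation} can be dropped.

\begin{example}{Competing and degenerate solutions}
Let $\Omega=(0,1)$, $\YY=\WW=\OO=\R$, $\opA(y)=y$, $\opB u=\int u\dd\omega$, and $k=0$. Consider the regularized case with $\sigma=1$ and bounds $\pm2$. Let $c$ be smoothing and uniformly small, with mean $\bar c$. For a given state $y$, the control cost is at least $\frac12y^2-\bar cy$ plus a constant. For $|y|\le\frac32$, this bound is attained by $u=c+y-\bar c$, and the control constraints are inactive. In both cases below, all lower level solutions satisfy $|y|<\frac32$.

The first case is a variant of Mirrlees' example \cite{Mirrlees}. Let $\Xad=[-1,1]$,
\[
 J=\tfrac14(y^2-1)^2-\tfrac12y^2-xy,\qquad F=\tfrac12(y-\tfrac12)^2 .
\]
For $q=0$, the follower minimizes $\frac14(y^2-1)^2-(x+\bar c)y$, so feasible states satisfy $|y|\ge1$. The unique global minimizer has $\bar x=-\bar c$, $\bar y=1$, and the competitor $y_1=-1$. System \eqref{eq:S} gives $\bar\mu=-\frac14$ and $\beta_1=\frac18$. The two branches and their transversal crossing persist for small $q$. Then $\bar\mu$ stays close to $-\frac14$, and \eqref{eq:S_x} cannot hold with $r=0$.

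Second, let $\Xad=[-1,1]^2$, $q=0$,
\[
 J=\tfrac14y^4+\tfrac12(x_1-1)y^2-x_2y,\qquad F=x_1+2y^2 .
\]
Each lower level solution satisfies $y^3+x_1y=x_2+\bar c$ and $x_1+y^2\ge0$. For $y\ne0$, the inequality follows by comparison with $-y$, and for $y=0$ it is the second-order condition. Hence $\bar x=(0,-\bar c)$, $\bar y=0$ is globally optimal. There is no competitor, and the first component of \eqref{eq:S_x} reads $0=1$.
\end{example}

\subsection{An open and dense set of data}\label{sec:open}

Smoothing functions are typically very irregular. In the regularized case, they can also be used as a tool to reach an open set of data, which then contains a dense set of smooth $c$.

\begin{theorem}\label{thm:open}
Consider the setting of Section~\ref{sec:nonconvex} in the regularized case, with $k(\omega,\cdot)$ continuously differentiable. There is an open and dense set of data $(c,q)\in L^2(\Omega)\times\QQ$ for which every global minimizer of \eqref{eq:IOC} satisfies \eqref{eq:S} with $r\le n$ and with \eqref{eq:S_u} replaced by
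\begin{equation}\label{eq:C}
 \sigma\bar w=\chi\,\bigl(\opB^\star\bar\rho-k'_t(\cdot,\bar u)\bigr).
\end{equation}
Here $\chi\colon\Omega\to[0,1]$ is measurable, $\chi=1$ on $\{\sigma u_a<c+\bar v<\sigma u_b\}$, and $\chi=0$ outside $\{\sigma u_a\le c+\bar v\le\sigma u_b\}$.
\end{theorem}

With $\bar\xi$ defined by \eqref{eq:xi}, condition \eqref{eq:C} says that $\bar\xi=0$ on the inactive set, $\bar w=0$ on the strongly active set, and $\bar\xi\bar w\ge0$. These are the C-stationarity conditions of \cite{MW}.

\begin{proof}
Here $\theta$ is Lipschitz in $s$. So $N$, $T$, $f$, and $H$ are defined for all $c$ and jointly continuous in all arguments including $c$. Lemma~\ref{lem:lower} holds, with the same proof, for all $c$ and with $(c,q)$ varying along with $x$. The pairs $(c^0,q^0)$ covered by Theorem~\ref{thm:main} are dense, so it suffices to prove the claim in a neighborhood of such a pair. Let $(x^0,v_0)$ be one of its finitely many global minimizers, with competitors $v_1,\dots,v_r$, and let $I_i$ be the inactive set of $v_i$.

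The biactive sets are null. Therefore, for each $\varepsilon>0$,
\[
 \|\theta(\cdot,c+v)-\theta(\cdot,c+\tilde v)-\sigma^{-1}\chi_{I_i}(v-\tilde v)\|_{L^2}\le\varepsilon\|v-\tilde v\|_\VV
\]
holds for $(c,v,\tilde v)$ near $(c^0,v_i,v_i)$. Indeed, the pointwise difference quotient lies in $[0,\sigma^{-1}]$ and equals $\sigma^{-1}\chi_{I_i}$ outside a set of small measure. Let $D_i$ be the derivative $T'_v(x^0,v_i)$ for the data $(c^0,q^0)$. Then $v\mapsto v-D_i^{-1}T(x,v)$ is a contraction with constant $\frac12$ on a ball around $v_i$, for all $(x,c,q)$ near $(x^0,c^0,q^0)$. We obtain locally unique continuous branches $v_i(x,c,q)$ of zeros.

For smoothing $c$, these zeros are nondegenerate, and $(T'_v)^{-1}$ is uniformly bounded. By Lemma~\ref{lem:adjoint}, the values $h_i:=f(x,v_i(x,c,q))$ then satisfy $\nabla_xh_i=J'_x(x,Y(v_i(x,c,q)))$. By density and continuity, this formula holds for all nearby $c$. By Lemma~\ref{lem:lower}, the feasible set near $(x^0,v_0)$ is still described by $x\in\Xad$ and $h_0\le h_i$. By Theorem~\ref{thm:main}(b), there are $\hat x\in\Xad$ and $\delta>0$ such that
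\begin{equation}\label{eq:MFCQ}
 \nabla_x(h_0-h_i)\cdot(\hat x-x)\le-\delta\qquad(i=1,\dots,r)
\end{equation}
for all nearby $(x,c,q)$. So every nearby feasible $x$ is a limit of points of $\Xad$ with $h_0<h_i$ for all $i$, and such points stay feasible under small changes of the data. Together with Lemma~\ref{lem:lower}, this shows that global minimizers for data close to $(c^0,q^0)$ are close to global minimizers for $(c^0,q^0)$.

Now let $(\bar x,\bar v)$ be a global minimizer near $(x^0,v_0)$ for such data $(c,q)$. Choose smoothing functions $c_m\to c$. For the data $(c_m,q)$, let $x_m$ minimize $H(x,v_0(x,c_m,q))+|x-\bar x|^2$ over the feasible $x$ in a small closed ball around $\bar x$. The same approximation argument gives $x_m\to\bar x$. By \eqref{eq:MFCQ} and Lemma~\ref{lem:adjoint}, $x_m$ satisfies \eqref{eq:S} with the additional term $2(x_m-\bar x)$ in \eqref{eq:S_x}. Here $\beta_{m,i}>0$ occurs only if $h_0=h_i$ at $x_m$, and
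\[
 \sigma w_m=\chi_m\bigl(\opB^\star\rho_m-k'_t(\cdot,u_m)\bigr),
\]
where $\chi_m$ is the characteristic function of the inactive set. By \eqref{eq:ebar}, $\opB^\star\rho_m$ is bounded in $\VV$. Hence $w_m$ and $\mu_m$ are bounded, and testing \eqref{eq:S_x} with $\hat x-x_m$ bounds $\beta_m$.

Along a subsequence, $\beta_m$ converges, $\opB^\star\rho_m$ converges uniformly, $\chi_m\overset{\star}{\rightharpoonup}\chi$ in $L^\infty(\Omega)$, and $c_m\to c$ and $u_m\to\bar u$ almost everywhere. Then $\chi$ has the stated properties, and $w_m$ converges weakly in $L^2(\Omega)$. Since $\opB$ is compact, $\mu_m$ and $\rho_m$ converge strongly. Passing to the limit yields the claim.
\end{proof}

\begin{remark}
Our results concern almost all data, or an open and dense set of data. They make no assertion about a prescribed choice such as $c=0$. In particular, Theorem~\ref{thm:convex} is consistent with the counterexample in \cite{HW19}. It shows that the gap between C-, M-, and S-stationarity discussed at the end of \cite{MW} is confined, under Assumption~\ref{ass:model}, to a Haar null set of desired controls. Some irregularity of $c$ is necessary for the smoothing property: in the bang-bang case, no $c\in\VV$ is smoothing, as $v=-c$ shows. We do not know whether Theorem~\ref{thm:open} has a counterpart for $\sigma=0$. Pointwise state constraints at the lower level are not covered by our method.
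\end{remark}

\begin{thebibliography}{99}\small
\bibitem{CatellierGubinelli} R.~Catellier, M.~Gubinelli: Averaging along irregular curves and regularisation of ODEs. Stochastic Process. Appl. 126 (2016).
\bibitem{Christensen} J.\,P.\,R.~Christensen: On sets of Haar measure zero in abelian Polish groups. Israel J. Math. 13 (1972).
\bibitem{ChristofHafemeyer} C.~Christof, D.~Hafemeyer: On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.
\bibitem{ChristofWachsmuth} C.~Christof, G.~Wachsmuth: Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. Appl. Math. Optim. 81 (2020).
\bibitem{Clarke} F.\,H.~Clarke: Optimization and Nonsmooth Analysis. Wiley (1983).
\bibitem{CDJ} C.~Clason, A.~Dom\'inguez Corella, J.~Jauhiainen: Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem. arXiv:2610.21377.
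\bibitem{DHMW} S.~Dempe, F.~Harder, P.~Mehlitz, G.~Wachsmuth: Solving inverse optimal control problems via value functions to global optimality. J. Global Optim. 74 (2019).
\bibitem{GG1} L.~Galeati, M.~Gubinelli: Noiseless regularisation by noise. arXiv:2003.14264.
\bibitem{GG2} L.~Galeati, M.~Gubinelli: Prevalence of $\rho$-irregularity and related properties. arXiv:2004.00872.
\bibitem{GemanHorowitz} D.~Geman, J.~Horowitz: Occupation densities. Ann. Probab. 8 (1980).
\bibitem{GP} V.~Guillemin, A.~Pollack: Differential Topology. Prentice-Hall (1974).
\bibitem{GJS} H.~G\"unzel, H.\,Th.~Jongen, O.~Stein: Generalized semi-infinite programming: on generic local minimizers. J. Global Optim. 42 (2008).
\bibitem{HarangPerkowski} F.\,A.~Harang, N.~Perkowski: $C^\infty$ regularization of ODEs perturbed by noise. arXiv:2003.05816.
\bibitem{HW19} F.~Harder, G.~Wachsmuth: Optimality conditions for a class of inverse optimal control problems with partial differential equations. Optimization 68 (2019).
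\bibitem{HW22} F.~Harder, G.~Wachsmuth: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693.
\bibitem{HKB} G.~Holler, K.~Kunisch, R.\,C.~Barnard: A bilevel approach for parameter learning in inverse problems. Inverse Problems 34 (2018).
\bibitem{HSY} B.\,R.~Hunt, T.~Sauer, J.\,A.~Yorke: Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. Bull. Amer. Math. Soc. 27 (1992).
\bibitem{JHHZ} X.~Jiang, C.~He, M.~Hong, S.~Zhang: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.
\bibitem{JS} H.\,Th.~Jongen, V.~Shikhman: Bilevel optimization: on the structure of the feasible set. Math. Program. 136 (2012).
\bibitem{KYYZ} R.~Ke, W.~Yao, J.\,J.~Ye, J.~Zhang: Generic property of the partial calmness condition for bilevel programming problems. SIAM J. Optim. 32 (2022).
\bibitem{MMR} F.~Mefo Kue, P.~Mehlitz, T.~Raasch: A penalty-type method for relaxed inverse optimal control problems. arXiv:2608.12769.
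\bibitem{MW} P.~Mehlitz, G.~Wachsmuth: Bilevel optimal control: existence results and stationarity conditions. arXiv:1906.08026.
\bibitem{Mirrlees} J.\,A.~Mirrlees: The theory of moral hazard and unobservable behaviour: Part~I. Rev. Econ. Stud. 66 (1999).
\bibitem{Pighin} D.~Pighin: Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.
\bibitem{Rockafellar} R.\,T.~Rockafellar: Integral functionals, normal integrands and measurable selections. In: Lecture Notes in Math. 543. Springer (1976).
\bibitem{Ye95} J.\,J.~Ye: Necessary conditions for bilevel dynamic optimization problems. SIAM J. Control Optim. 33 (1995).
\bibitem{Ye97} J.\,J.~Ye: Optimal strategies for bilevel dynamic problems. SIAM J. Control Optim. 35 (1997).
\bibitem{YeZhu} J.\,J.~Ye, D.~Zhu: New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. SIAM J. Optim. 20 (2010).
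\bibitem{YuWang} J.~Yu, L.\,S.~Wang: Inverse optimal control with convex features and box constraints. arXiv:2610.00033.
\end{thebibliography}

\end{document}
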